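# On the Divergence of Stochastic Gradient Methods with Unbiased Score Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled conditional particle filters give unbiased estimators of the score of a partially observed diffusion, intended mainly for use in stochastic gradient methods. We ask whether the resulting algorithms are stable. They are not, even for an Ornstein–Uhlenbeck process with unknown mean and Gaussian observations, whose log-likelihood is a concave quadratic. We show that in this model the estimator of Heng et al. (2021) is unbiased and has finite variance at every parameter value. Yet with two or more observations, stochastic gradient ascent and stochastic gradient Langevin dynamics diverge with positive probability under polynomially decreasing learning rates, and almost surely under constant ones. The iterates grow like a tower of exponentials. This holds for every initial value, number of particles and burn-in, and for all but countably many rates of mean reversion. The cause is that, far from the maximum likelihood estimator, the conditional particle filter can enter a cycle of moves whose phase it remembers for an exponentially long time. No Markovian coupling can remove this memory.

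**Keywords**: Partially observed diffusions, unbiased estimation, conditional particle filters, coupling, stochastic gradient methods, instability.

## 1 Introduction

Let $X$ be the Ornstein–Uhlenbeck process
$$dX_t=\kappa(\theta-X_t)\,dt+\sigma\,dW_t,\qquad X_0=0,\tag{1}$$
observed at times $t=1,\dots,T$ through conditionally independent variables $Y_t\sim\mathcal N(X_t,\sigma_y^2)$. The constants $\kappa,\sigma,\sigma_y>0$ are known, the data $y_{1:T}$ are fixed, and $\theta\in\mathbb R$ is to be inferred. Given an estimator $\widehat S(\theta)$ of the score $S(\theta)=\partial_\theta\log p_\theta(y_{1:T})$, stochastic gradient ascent (SGA) is the recursion
$$\theta_m=\theta_{m-1}+\varepsilon_m\widehat S(\theta_{m-1}).\tag{2}$$
For a centred Gaussian prior of precision $\lambda\ge0$, stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) is
$$\theta_m=\theta_{m-1}+\tfrac12\varepsilon_m\big(\widehat S(\theta_{m-1})-\lambda\theta_{m-1}\big)+\varepsilon_m^{1/2}\zeta_m,\tag{3}$$
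with independent standard Gaussian $\zeta_m$. Each step uses a fresh copy of the estimator.

Heng et al. (2021) constructed a score estimator for partially observed diffusions that has neither discretization bias nor burn-in bias. It combines the conditional particle filter (CPF) of Andrieu et al. (2010), the coupling method of Glynn and Rhee (2014) and Jacob et al. (2020), and the randomized levels of McLeish (2011) and Rhee and Glynn (2015). Their motivation is that, under suitable assumptions, unbiased gradients make (2) and (3) converge (Kushner and Yin, 2003; Teh et al., 2016). Model (1) is their first test case.

Their theory concerns one value of $\theta$ at a time. In their last experiment, however, 13 of 100 runs of SGA were thrown into regions where the coupled chains took prohibitively long to meet. This raises a question. If the likelihood is as well behaved as possible, can the estimator be tuned so that (2) and (3) are stable?

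We show that it cannot. In model (1) with $T\ge2$, the estimator exceeds $e^{c\theta^2}$ in absolute value with a probability that does not tend to zero as $|\theta|\to\infty$. It is also very unlikely to take a value that would bring a distant iterate back. These two facts make both recursions diverge.

The theory of coupled CPFs has concentrated on upper bounds for meeting times in a fixed model (Jacob et al., 2020; Lee et al., 2020; Karjalainen et al., 2023). The last of these papers also uses the resulting scores in SGA. It is no surprise that the CPF mixes slowly when the model fits badly, but slow mixing does not explain our result. For $T=1$ the chain is also slow to reach equilibrium, while its meeting time remains tight as $|\theta|\to\infty$ (Remark 1).

On the optimization side, stochastic gradient iterates can have heavy-tailed stationary laws (Gürbüzbalaban et al., 2021), or stationary laws without moments (Li and Wu, 2026). Here there is no stationary law at all, however small the learning rate. Awadelkarim et al. (2023) analyse a different CPF-based recursion, and impose stability through reprojections. The closest result in spirit is that of Hutzenthaler et al. (2013), who showed that a multilevel correction can make a convergent Monte Carlo method diverge. Their examples rely on superlinear drift, whereas (1) is linear. We know of no earlier divergence theorem for gradients debiased by coupling.

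Section 2 gives the score of (1), and Section 3 recalls the estimator. Our results are stated in Section 4, and their consequences and limits are discussed in Sections 5 and 6. The appendix contains the proofs of the theorems.

## 2 Score functions

### 2.1 Continuous time

The observations are jointly Gaussian. Their means are $(1-e^{-\kappa t})\theta$, and their covariance does not depend on $\theta$. Hence
$$S(\theta)=-\mathcal I\,(\theta-\hat\theta),$$
where $\mathcal I>0$ and $\hat\theta$ is the maximum likelihood estimator.

### 2.2 Discrete time

At level $l$ we use the Euler scheme with step $\Delta_l=2^{-l}$. The lowest level $l_0$ satisfies $l_0\ge1$ and $\kappa\Delta_{l_0}<1$.

A *segment* is the vector of the $2^l$ Brownian increments in one unit interval, scaled to be standard Gaussian. Given $\theta$, a trajectory is determined by the $T$ segments $e_1,\dots,e_T$ that it *holds*. At the observation times,
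$$X_t=(1-\rho_l^t)\theta+\sigma_l\sum_{j\le t}\rho_l^{t-j}\xi_j,\qquad \rho_l=(1-\kappa\Delta_l)^{2^l},\qquad \xi_j=\langle a_l,e_j\rangle.\tag{4}$$
Here $a_l$ is the unit vector proportional to $((1-\kappa\Delta_l)^{2^l-i})_{i=1}^{2^l}$, and we call the $\xi_j$ *innovations*. We have $\rho_{l_0}\le\rho_l\le e^{-\kappa}$. Both $\rho_l$ and $\sigma_l>0$ converge to their continuous-time values at rate $O(\Delta_l)$. The score $S_l$ at level $l$ therefore satisfies $|S_l(\theta)-S(\theta)|\le C\Delta_l(1+|\theta|)$.

By Fisher's identity, $S_l(\theta)$ is the smoothing expectation of
$$G(X)=\frac{\kappa}{\sigma}\sum_{t=1}^T W(e_t),\tag{5}$$
where $W(e)$ is the total Brownian displacement in the segment $e$. This is the functional $G_\theta^l$ of Heng et al. (2021) for model (1).

## 3 Score estimation

### 3.1 The conditional particle filter

The CPF uses $N\ge2$ particles, of which particle $N$ follows a given reference trajectory. At each time $t\in\{0,\dots,T-1\}$, every other particle independently chooses a parent among all $N$ particles and extends the parent's trajectory by a fresh segment. The parent is chosen with probabilities proportional to the observation densities, or uniformly at $t=0$. At time $T$, one trajectory is chosen by the same rule and becomes the next reference. Chains are initialized from the Euler dynamics.

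### 3.2 The unbiased estimator

At level $l_0$, two independently initialized CPF chains $X(i)$ and $\bar X(i)$ are run with a lag of one iteration. They use common segments and maximally coupled indices. Let $\tau^l=\inf\{i\ge1:X(i)=\bar X(i-1)\}$ be the meeting time at level $l$. For fixed $0\le b\le I$, set
$$\widehat S_l=\frac1{I-b+1}\sum_{i=b}^I G(X(i))+\sum_{i=b+1}^{\tau^l-1}\min\Big(1,\frac{i-b}{I-b+1}\Big)\big\{G(X(i))-G(\bar X(i-1))\big\}.\tag{6}$$
Put $\widehat I_{l_0}=\widehat S_{l_0}$ and $\bar\tau^{l_0}=\tau^{l_0}$.

Independently for each $l>l_0$, one such pair is run at level $l$ and another at level $l-1$, using Algorithms 4–6 of Heng et al. (2021). The two levels share their Brownian increments, including those of the initialization. Put $\widehat I_l=\widehat S_l-\widehat S_{l-1}$, and let $\bar\tau^l$ be the larger of the two meeting times. Finally, draw an independent level $L\ge l_0$, write $\mathcal P_l=\mathbb P(L\ge l)$, and set
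$$\widehat S(\theta)=\sum_{l=l_0}^L\widehat I_l/\mathcal P_l.\tag{7}$$

We use only the following properties of the couplings. Each can be read off from the cited algorithms.

- **(P1)** Given everything generated earlier in all the systems, each system draws its indices as a CPF does.
- **(P2)** The joint law of the indices depends only on the weights.
- **(P3)** Two chains at the same level remain equal once they have met.
- **(P4)** Corresponding indices at the two levels are maximally coupled. Moreover, in any one draw, all the systems choose index 1 with probability at least the square of the smallest normalized weight that they give to particle 1.

## 4 Analysis

Lemma 2 defines a countable set $\mathsf E_T\subset(4/5,1)$, which is empty for $T=2$.

**Assumption 1.** $T\ge2$ and $\rho_{l_0}\notin\mathsf E_T$.

**Assumption 2.** $\sum_l\Delta_l/\mathcal P_l<\infty$ and $\mathbb E[L]<\infty$.

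**Assumption 3.** The sequence $(\varepsilon_m)$ is bounded, $\lambda\varepsilon_m\le1$, and $\inf_m m^\alpha\varepsilon_m>0$ for some $\alpha\ge0$.

Since $\rho_{l_0}\le e^{-\kappa}$, the second part of Assumption 1 holds whenever $\kappa\ge1/4$. Assumption 2 holds for the level distributions recommended by Heng et al. (2021). Throughout, the data and the tuning parameters $(N,b,I)$ are arbitrary.

Model (1) does not satisfy the boundedness assumptions of Heng et al. (2021). We first show that their conclusion holds for it anyway.

**Theorem 1.** *There is $C<\infty$ such that $\mathbb E[\bar\tau^l]\le e^{C(1+\theta^2)}$ and $\mathbb E[\widehat I_l^2]\le\Delta_l\,e^{C(1+\theta^2)}$ for all $\theta$ and $l\ge l_0$. Under Assumption 2, $C$ can be chosen so that also*
$$\mathbb E[\widehat S(\theta)]=S(\theta),\qquad \mathbb E[\widehat S(\theta)^2]\le e^{C(1+\theta^2)}.$$

The rate $\Delta_l$ is the one they conjectured for constant diffusion coefficients. The next result shows that the exponent $\theta^2$ is sharp, and that it is attained on events whose probability stays bounded away from zero.

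**Theorem 2.** *Under Assumption 1, there is $c>0$ such that, for all sufficiently large $|\theta|$,*
$$\mathbb P\big(\tau^{l_0}>e^{c\theta^2}\big)\ge c,\qquad \inf_{x\in\mathbb R}\mathbb P\big(|\widehat S(\theta)-x|>e^{c\theta^2}\big)\ge c.$$
*The first bound holds for every Markovian coupling of the two CPF kernels.*

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to obtain a value of at most 1. We say that $(\theta_m)$ *explodes* if
$$\liminf_{m\to\infty}m^{-1}\log^*|\theta_m|>0.$$
In that case $|\theta_m|$ eventually exceeds a tower of exponentials whose height is proportional to $m$. Our main result is the following.

**Theorem 3.** *Under Assumptions 1–3, both SGA (2) and SGLD (3), run with the estimator (7), have the following properties.*

1. *For every $\theta_0\in\mathbb R$, the iterates explode with positive probability.*
2. *This probability tends to one as $|\theta_0|\to\infty$.*
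3. *If the learning rate is constant, the iterates explode almost surely for every $\theta_0$.*

The proofs of Theorems 2 and 3 also apply when $L\equiv l_0$. They therefore cover the single-level estimator of Jacob et al. (2020).

We describe the mechanism informally for $T=2$. Let $\rho=\rho_{l_0}$ and $r=(1+\rho^2)^{1/2}$, and put $z_1=\rho\xi_1$ and $z_2=z_1+\xi_2$. When $\theta$ is very negative, resampling almost always picks the highest particle. In $e^{u^2/2}$ iterations the filter sees innovation vectors of length up to about $u$.

By keeping its first segment, the chain can therefore reach $z_2=z_1+u$. By replacing both segments it can reach $z_2=ru$. The first segment is thus replaced when $u\approx z_1/(r-1)$, and $z_1$ is then multiplied by about $\gamma=1+1/r$. The relative errors in successive multiplications are summable, so the *phase* $\log_\gamma z_1 \bmod 1$ is nearly conserved. Two chains with different phases overtake each other repeatedly without meeting, until $u$ is of order $|\theta|$.

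**Remark 1.** Theorem 2 needs two observations. If $T=1$ and $|\theta|\to\infty$, each chain becomes a running maximum, and the chains meet as soon as a common proposal beats both. By exchangeability,
$$\mathbb P(\tau^{l_0}>n)\to\frac{N+1}{N+1+(n-1)(N-1)}.$$

## 5 Applications

### 5.1 The Ornstein–Uhlenbeck benchmark

Section 5.1 of Heng et al. (2021) has $\kappa=2$, $T=25$ and $l_0=3$, so that $\rho_{l_0}=(3/4)^8$. Theorem 3 thus applies to the estimation of the mean in that example. On the event of explosion, the Polyak–Ruppert averages are unbounded, and the SGLD average of any bounded, compactly supported function tends to zero.

The instability comes from removing the bias completely. Suppose that $L$ and the number of CPF iterations are capped at fixed values. By (5), $|\widehat S(\theta)|$ is then bounded by a constant times a sum of finitely many absolute Gaussians, so $\sup_\theta\mathbb E[\widehat S(\theta)^2]<\infty$. With $\lambda>0$ and a constant learning rate, (3) becomes a linear contraction plus a perturbation bounded in $L^2$. Its second moments are therefore bounded for every finite cap, while the uncapped algorithm explodes almost surely.

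### 5.2 Stabilization by projection

Expanding projections are a standard safeguard in stochastic approximation (see Andrieu and Vihola, 2014). Theorem 1 gives a rate of expansion that is safe here.

**Corollary 1.** *Let Assumption 2 hold, and let $\varepsilon_m=\varepsilon m^{-\alpha}$ with $1/2<\alpha\le1$. Project the $m$th iterate of (2) onto $[-K_m,K_m]$, where $K_m\to\infty$ and $K_m=o(\sqrt{\log m})$. Then $\theta_m\to\hat\theta$ almost surely.*

*Proof.* Once $K_m\ge|\hat\theta|$, Theorem 1 gives
$$\mathbb E[(\theta_m-\hat\theta)^2\mid\theta_{0:m-1}]\le(1-2\mathcal I\varepsilon_m)(\theta_{m-1}-\hat\theta)^2+m^{-2\alpha+o(1)}.$$
The last term is deterministic and summable. By supermartingale convergence, $(\theta_m-\hat\theta)^2$ converges and $\sum_m\varepsilon_m(\theta_{m-1}-\hat\theta)^2<\infty$ almost surely. Since $\sum_m\varepsilon_m=\infty$, the limit is zero. ∎

## 6 Other filters and exceptional parameters

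Our constants are not numerically useful. With a good initial value and small learning rates, divergence may be very unlikely over any practical run. The results concern the bootstrap CPF. They do not cover guided proposals, or the ancestor sampling used in the experiment where Heng et al. (2021) observed stalling. We also leave open the values $\rho_{l_0}\in\mathsf E_T$, at which two kinds of move are equally likely on the exponential scale.

## Appendix A Theoretical analysis

### A.1 Introduction and preliminaries

Section A.2 proves Theorem 1. Section A.3 studies a deterministic recursion, and Section A.4 shows that a single CPF chain follows it. The guiding principle, that the least costly large deviation occurs first, is that of Freidlin and Wentzell (2012). Sections A.5 and A.6 prove Theorems 2 and 3.

Positive constants $c,C$ may depend on the model, the data and the tuning parameters, but not on $\theta$ or $l$. Numbered constants keep their values. All chains are regarded as running indefinitely. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

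When levels $l$ and $l-1$ are run together, segments are taken at level $l$. The coarse innovation of a segment $e$ is then $\langle a_l',e\rangle$, where $a_l'$ is obtained by repeating each entry of $a_{l-1}/\sqrt2$ twice. Comparing entries gives
$$\|a_l-a_l'\|\le C\Delta_l,\qquad \operatorname{dist}(a_l,\mathbb Ra_l')\ge\kappa\Delta_l/2.\tag{8}$$
The second bound holds because consecutive entries of $a_l$ have ratio $1-\kappa\Delta_l$, while $a_l'$ is constant on pairs.

At a given level, write $\rho=\rho_l$ and
$$v_t=\rho^{2(T-t)},\qquad r_k=\Big(\sum_{t>k}v_t\Big)^{1/2},\qquad z_t=\sum_{j\le t}\sqrt{v_j}\,\xi_j,\qquad z_0=0.$$
Thus $1=r_{T-1}<r_{T-2}<\dots<r_0$, with gaps bounded below uniformly in $l$. We describe a trajectory by $z\in\mathbb R^T$. Its *endpoint* is $z_T$, and its *last increment* is $h=z_T-z_{T-1}$. An iteration that changes the reference keeps its first $k$ segments and replaces the rest, for some $k<T$. We call this a *move of type $k$*.

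From Section A.4 on, $R=|\theta|$ is large. We take $\theta<0$; the other case follows by changing the signs of the process and the data. By (4), the weight $g_t$ of a particle is a Gaussian function of $z_t$, with width of order one and centre at least $cR$. Hence, for some $c_1>0$,
$$g_t(x')\le g_t(x)\,e^{-c_1R(x-x')}\qquad(x'\le x\le c_1R).\tag{9}$$
In particular, if $z_T\le c_1R$, then for every $\delta>0$,
$$\mathbb P(\text{the next iteration lowers the endpoint by more than }\delta)\le Ne^{-c_1R\delta}.\tag{10}$$

### A.2 Results at a fixed parameter

*Proof of Theorem 1.* In a coupled iteration, consider the event that, in every system, particle 1 has all its innovations in $[-1,1]$, is always its own parent, and is output. The observation density is bounded above. Along this event the normalized weights of particle 1 are therefore at least $e^{-C(1+\theta^2)}$, whatever the references. By (P4), the event has conditional probability at least $p=e^{-C(1+\theta^2)}$, so
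$$\mathbb P(\bar\tau^l>i)\le(1-p)^{i-1}.\tag{11}$$
This proves the first bound.

Let $\Xi_i$ be one plus the sum of the squares of $W(e)$, $\langle a_l,e\rangle$ and $\Delta_l^{-1}\langle a_l-a_l',e\rangle$ over all segments generated up to iteration $i$. The third term is omitted for $l=l_0$. By (8), $\mathbb E[\Xi_i^q]\le C_q(i+1)^q$ for every $q\ge1$. With $n=\max(I,\bar\tau^l)$, we have
$$|\widehat I_l|\le C(n+1)\,\Xi_n^{1/2}.$$
Together with (11) and the Cauchy–Schwarz inequality, this gives the second bound for $l=l_0$. It also gives
$$\mathbb E[\widehat I_l^2\mid\mathcal F_i]\le Cp^{-C}(i+1)^2\,\Xi_i,$$
where $\mathcal F_i$ records the first $i$ iterations.

The same estimates show that the telescoping series in (6) converges in $L^1$, so $\mathbb E[\widehat S_l]=\lim_i\mathbb E[G(X(i))]$. Coupling with a stationary chain, as in (11), identifies this limit as $S_l(\theta)$.

Now let $l>l_0$. Trajectories at the two levels that hold the same segments have log-weights differing by at most $C\Delta_l(\Xi_i+\theta^2)$ in iteration $i$. Condition on $\mathcal F_{i-1}$ and on the segments of iteration $i$. By (P4), the first disagreement between the indices of the two levels occurs in that iteration with probability at most $C\Delta_l(\Xi_i+\theta^2)$. If there is no disagreement up to iteration $n$, then $\widehat I_l=0$ by (5). Hence
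$$\mathbb E[\widehat I_l^2]\le C\Delta_l\,p^{-C}\sum_{i\ge1}(i+1)^2\,\mathbb E\big[\Xi_i(\Xi_i+\theta^2);\,n\ge i\big]\le\Delta_l\,e^{C(1+\theta^2)}.$$
In particular $\sum_l\mathbb E|\widehat I_l|<\infty$, so $\mathbb E[\widehat S]=\sum_l\mathbb E[\widehat I_l]=S$. Finally, independence and Minkowski's inequality give
$$\mathbb E[\widehat S^2]\le\sum_l\frac{\operatorname{Var}[\widehat I_l]}{\mathcal P_l}+\Big(\sum_l\frac{|\mathbb E\widehat I_l|}{\sqrt{\mathcal P_l}}\Big)^2.$$
Since $|\mathbb E\widehat I_l|\le C\Delta_l(1+|\theta|)$, Assumption 2 completes the proof. ∎

### A.3 Results on the limiting recursion

From now on $T\ge2$. For $0\le k\le T-2$, define
$$\beta_k(z)=\max\Big\{\frac{z_{T-1}-z_k}{r_k-1},\ \frac{z_T-z_k}{r_k}\Big\},\qquad \beta(z)=\min_k\beta_k(z).$$
Thus $\beta_k(z)$ is the least $u$ with $z_k+ur_k\ge\max(z_T,z_{T-1}+u)$. Writing $\beta=\beta(z)$ and $H=\max(z_T,z_{T-1}+\beta)$, we have
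$$z_j+\beta r_j\le H\quad(j\le T-1),\qquad z_k+\beta_k(z)\,r_k\ge H\quad(k\le T-2).\tag{12}$$

Let $\Phi_k(z)$ be the path that agrees with $z$ up to time $k$ and has increments $\beta_k(z)v_t/r_k$ for $t>k$. The maps $\beta_k$ and $\Phi_k$ are Lipschitz and positively homogeneous.

An *$\eta$-orbit* is a finite or infinite sequence $z^0,z^1,\dots$ with $\beta(z^0)>0$, together with types $k_j\le T-2$. We require that $z^{j+1}$ agree with $z^j$ up to time $k_j$, and that
$$\beta_{k_j}(z^j)\le(1+\eta)\beta(z^j),\qquad |z^{j+1}-\Phi_{k_j}(z^j)|\le\eta\,\beta(z^j).$$

**Lemma 1.** *There is $\eta_0>0$ such that every $\eta_0$-orbit has the following properties.*

1. *The increments created at step $j$ lie between $c\beta(z^j)$ and $C\beta(z^j)$.*
2. *$c(1+c)^j\beta(z^0)\le\beta(z^j)$ and $\beta(z^{j+1})\le C\beta(z^j)$.*
3. *For every $B$ there is $J$ such that, if $|z^0|\le B\beta(z^0)$ and the orbit has at least $J$ steps, one of its first $J$ steps has type 0.*

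*Proof.* Consider a step of type $k$ from $z$ to $z'$. We write $\approx$ and $\gtrsim$ for relations that hold up to an error $C\eta_0\beta$, and use primes for quantities attached to $z'$. Property 1 is immediate from the definition of $\Phi_k$. By (12),
$$z_T'\approx z_k+\beta r_k\approx H,\qquad h'\approx\beta/r_k,$$
and
$$z_T'-z_j'\gtrsim\beta r_j\quad(j\le k),\qquad z_T'-z_j'\approx\beta r_j^2/r_k\quad(j\ge k).\tag{13}$$
Thus $z_T'-z_j'\gtrsim h'r_jr_{T-2}$ for all $j\le T-2$. It follows that
$$\beta_j(z')\ge\frac{z_T'-z_j'-h'}{r_j-1}\gtrsim r_{T-2}h'.$$
Also $\beta_{T-2}(z')\approx(r_{T-2}+1)h'$. For small $\eta_0$ we conclude that
$$c\beta\le\beta'\le C\beta,\qquad H'-z_T'\ge\beta'-h'\ge c\beta'.\tag{14}$$

Let $\underline s(z)=\min_{j\le T-2}(z_T-z_j)/r_j^2$. By (13), $\underline s(z')$ is comparable to $\beta$, and
$$\underline s(z')\approx\min_{j\le k}\frac{H-z_j}{r_j^2}\ge\underline s(z)+\frac{H-z_T}{r_0^2}.$$
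By (14), $\underline s$ grows by a factor of at least $1+c$ at every step after the first. This proves property 2.

If $k\ge1$, then (12) and $z_k+\beta r_k\approx H$ give $z_k-z_{k-1}\gtrsim\beta(r_{k-1}-r_k)$. A step of type $k$ therefore requires $z_k-z_{k-1}\ge c\beta$.

Suppose that none of the first $J$ steps has type 0, and put $J_0=0$. Suppose inductively that no step numbered in $[J_{k-1},J)$ has type less than $k$. Over that range $z_k-z_{k-1}$ is constant, and it is bounded by a multiple of $\beta(z^0)$ depending only on $B$ and $J_{k-1}$. By property 2, type $k$ is then impossible in $[J_k,J)$, for some $J_k\ge J_{k-1}$ depending only on $B$ and $J_{k-1}$. If $J>J_{T-2}$, no type remains, which is a contradiction. ∎

Let $z^\circ$ be the path with increments $v_t$. By Lemma 1, a 0-orbit started at $z^\circ$ reaches a step of type 0. Call $\rho$ *regular* if the minimizer of $k\mapsto\beta_k$ is unique at every step up to and including that one. We call these steps the *ideal cycle*.

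Since $\Phi_0(z)$ is always a multiple of $z^\circ$, the ideal cycle ends at $\gamma z^\circ$ for some $\gamma$. We have $\beta_k(z^\circ)=r_k+1>1=h$, so $H>z_T$ at the first step too. Hence $\underline s$ increases strictly at every step, and $\gamma>1$.

**Lemma 2.** *The set $\mathsf E_T$ of non-regular $\rho\in(0,1)$ is countable and contained in $(4/5,1)$. It is empty for $T=2$.*

*Proof.* Along a 0-orbit from $z^\circ$ we have $h<\beta$. The second expression in the definition of $\beta_k$ is a weighted mean of the first and $h$. Hence $\beta_k=(z_{T-1}-z_k)/(r_k-1)$ throughout.

The first step has the unique type $T-2$, which settles the case $T=2$. For $T\ge3$, after that step,
$$\beta_k=r_k+1+\frac{\rho^2}{r_{T-2}(r_k-1)}.$$
This is strictly decreasing in $r_k$ while $(r_k-1)^2<\rho^2/r_{T-2}$. If $\rho\le4/5$, then
$$r_k-1<(1-\rho^2)^{-1/2}-1\le5\rho/6,\qquad (5/6)^2<2^{-1/2}<1/r_{T-2}.$$
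The second step therefore has the unique type 0, and $\rho$ is regular.

For countability, fix a sequence of $j\ge0$ types. Apply them to $z^\circ$ using the formula $\beta_k=(z_{T-1}-z_k)/(r_k-1)$, whether or not they are minimizers. The resulting path is analytic in $\rho\in(0,1)$. It suffices to show that, for $k'<k$, the equation $\beta_{k'}=\beta_k$ does not hold identically in $\rho$.

Let $s_t=(z_t-z_{t-1})/v_t$, and let $\bar s(i,k)$ be the $v$-weighted mean of these slopes over $i<t\le k$. Then $\beta_k=(r_k+1)\bar s(k,T-1)$, and the equation is equivalent to
$$(r_{k'}+r_k)\,\bar s(k',k)=(r_k+1)\,\bar s(k,T-1).\tag{15}$$
As $\rho\to0$, every $r_k$ tends to 1 and each weighted mean is dominated by its last term. By induction, the slopes set in the latest step (all slopes, if $j=0$) have a common value $s\to2^j$. The other slopes have limits of at most $2^{j-1}$.

If $s_k$ was not set in the latest step, the two sides of (15) have different limits. If it was, then $\bar s(k,T-1)=s$ and
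$$\frac{\bar s(k',k)}s=1-\chi\rho^2+o(\rho^2),\qquad \frac{r_{k'}+r_k}{r_k+1}=1+\frac{\rho^2}4+o(\rho^2),$$
where $\chi=0$ or $\chi\ge1/2$. In both cases (15) fails for small $\rho$. ∎

### A.4 Results on a single conditional particle filter

**Lemma 3.** *There is $c_2>0$ with the following property. Let $u\ge0$ and $u+\max_{0\le t\le T}z_t\le c_2R$, and let $k$ maximize $z_k+ur_k$ over $0\le k\le T-1$. With probability at least $ce^{-(u+C)^2/2}$, the next iteration builds a trajectory that leaves the reference at time $k$ and has endpoint at least $z_k+ur_k+1$, and outputs whichever of this trajectory and the reference ends higher.*

*Proof.* Require the innovation of particle 1 at each time $t>k$ to lie in $u\sqrt{v_t}/r_k+[1,2]$, and all other fresh innovations to lie in $[-1,0]$. This has probability at least $ce^{-(u+2\sqrt T)^2/2}$. For small $c_2$, all particles then stay below $c_1R$, so a highest particle is chosen in any draw with probability at least $1/N$.

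The choice of $k$ gives $z_j\le z_k$ for $j\le k$, so the reference is highest at time $k$. Let particle 1 choose the reference at time $k$, and itself afterwards. At time $k<t<T$, its position is at least
$$z_k+u(r_k^2-r_t^2)/r_k\ge z_k+ur_k-ur_t\ge z_t.$$
The other fresh particles lie below their parents, so particle 1 is highest at each such time. At time $T$, the highest particle is either particle 1 or the reference. The required choices thus have probability at least $N^{-T-1}$. ∎

An *epoch* is the sequence of iterations up to and including the next move of type at most $T-2$. Before that move, only the last increment changes.

**Lemma 4.** *Suppose that $z_T\le c_1R$. The probability that the last increment falls more than $\delta$ below its initial value, within $n$ iterations and before the epoch ends, is at most $Nn^2e^{-c_1R\delta}$.*

*Proof.* We use a special case of the reversibility of the CPF (Chopin and Singh, 2015). Let $\phi$ be the standard Gaussian density and $g(h)=g_T(z_{T-1}+h)$. Killed at the end of the epoch, the last increment is a Markov chain. It stays put, is killed, or jumps with density
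$$q(h,h')=(N-1)\,\phi(h')\,\mathbb E\Big[\frac{w\,g(h')}{g(h)+g(h')+\Sigma}\Big].$$
Here $w$ is the normalized weight of the reference at time $T-1$, and $\Sigma$ is the sum of the other $N-2$ terminal weights. The law of $(w,\Sigma)$ does not depend on $h$ or $h'$. Hence $\phi(h)g(h)q(h,h')$ is symmetric, and $q(h,h')\le N\phi(h')$.

Let $q_j$ be the density of the absolutely continuous part of the $j$-step kernel. Reversing paths shows that it has the same symmetry. Decomposing at the last jump gives $q_j(h,h')\le jN\phi(h')$. Therefore
$$q_j(h,h')=\frac{\phi(h')g(h')}{\phi(h)g(h)}\,q_j(h',h)\le jN\phi(h')\frac{g(h')}{g(h)}.$$
Integrate over $h'<h-\delta$, use (9), and sum over $j\le n$. ∎

**Lemma 5.** *There is $c_3>0$ with the following property. Suppose that an epoch starts at $z$, where $h\ge0$, $\beta=\beta(z)\ge1/c_3$ and $|z|+\beta\le c_3R$. Put*
$$\delta=\sqrt\beta+5\beta^2/(c_1R).$$
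*With probability at least $1-Ce^{-\beta/4}$, its length $n$, the type $k$ of its last move and its final state $z'$ satisfy*
$$\big|\sqrt{2\log n}-\beta\big|\le C\delta,\qquad \beta_k(z)\le\beta+C\delta,\qquad |z'-\Phi_k(z)|\le C\sqrt{\beta\delta}.$$

*Proof.* Choose $C_1$ with $r_{T-2}(C_1-1)>C_1+1$ at every level. Put
$$u_i=\sqrt{2\log i},\qquad u_0=0,\qquad u_+=\beta+C_1\delta,\qquad n_+=\lfloor e^{u_+^2/2}\rfloor.$$
For small $c_3$ we have $\delta\ge3$ and $u_+\le2\beta$, so $n_+^2e^{-c_1R\delta}\le e^{-\beta^2}$. Let $h_i$ be the last increment after $i<n$ iterations. We show that four statements hold outside an event of probability $Ce^{-\beta/4}$.

*(a) For $i\le n_+$, every vector formed from one fresh innovation at each time in iteration $i$ has Euclidean norm at most $u_i+\delta$.*

By the Gaussian tail bound, this fails with probability at most
$$C\beta^T\sum_{i\le n_+}e^{-(u_i+\delta)^2/2}\le C\beta^{T+2}e^{-\beta/2}.$$
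We apply the remaining estimates up to the first violation of (a). Until then $h_i\le\max(h_0,u_++\delta)$, so (10) and Lemmas 3 and 4 are available.

*(b) No iteration $i\le\min(n,n_+)$ lowers the endpoint by more than $\delta$.*

This follows from (10).

*(c) For $1\le i\le\min(n,n_+)$, we have $h_{i-1}\ge\max(h_0,u_i)-3\delta$.*

Fix an integer $a\in[0,u_+-\delta]$. By Lemma 3 with $u=a$, each iteration has probability at least $ce^{-(a+C)^2/2}$ of ending the epoch or leaving the last increment at least $a$. One of these therefore happens by iteration $e^{(a+\delta)^2/2}$, except with probability $\exp(-ce^{c\beta})$.

Apply Lemma 4 at time 0 and, for each $a$, at the first time the last increment is at least $a$. Outside the exceptional events, $h_{i-1}\ge h_0-\delta\ge-\delta$. If $u_{i-1}\ge\delta$, then also $h_{i-1}\ge\lfloor u_{i-1}-\delta\rfloor-\delta$. Since $u_i-u_{i-1}\le2$, statement (c) follows.

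*(d) We have $n\le n_+$.*

Let $k^*$ minimize $\beta_k(z)$, and put $u=u_+-\delta$. By (12) and the choice of $C_1$,
$$z_{k^*}+ur_{k^*}\ge H+r_{T-2}(C_1-1)\delta>z_{T-1}+\max(h_0,u_++\delta).$$
The trajectory in Lemma 3 thus leaves the reference by time $T-2$ and ends above it. Each iteration ends the epoch with probability at least $ce^{-(u_+-\delta+C)^2/2}$, so (d) fails with probability at most $\exp(-ce^{c\beta})$.

Assume now that (a)–(d) hold. Let $\xi=(\xi_t)_{t>k}$ be the innovations adopted in the last move, and let $\nu=(\sqrt{v_t}/r_k)_{t>k}$, which is a unit vector. By (a)–(c),
$$\|\xi\|\le u_n+\delta,\qquad z_k+r_k\langle\xi,\nu\rangle\ge\max(z_T,z_{T-1}+u_n)-4\delta.\tag{16}$$
These inequalities imply $u_n\ge\beta_k(z)-C\delta$. Since $u_n\le u_+$ and $\beta_k(z)\ge\beta$, the first two conclusions follow.

The right side of the second inequality in (16) is now at least $H-C\delta$. By (12), $\langle\xi,\nu\rangle\ge\beta-C\delta$. Together with $\|\xi\|\le\beta+C\delta$, this gives $\|\xi-\beta\nu\|^2\le C\beta\delta$, which proves the third conclusion. ∎

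The next lemma establishes the conservation of phase.

**Lemma 6.** *Let $l=l_0$, and let Assumption 1 hold. There are nonempty open sets $\mathsf A_0,\mathsf A_1\subset\mathbb R^T$ and disjoint sets $\mathsf B_0,\mathsf B_1\subset\mathbb R$, not depending on $R$, with the following property. For large $R$, a chain started in $\mathsf A_j$ has $z_1\in\mathsf B_j$ throughout its first $e^{cR^2}$ iterations with probability at least $3/4$.*

*Proof.* Put $\psi(s)=s^{-1/4}+(s/R)^{1/2}$. Suppose that $|z-sz^\circ|\le\eta s$, with $\eta+\psi(s)$ sufficiently small. The ideal cycle has finitely many steps, each with a unique minimizer. We apply Lemma 5 once per step, and use that $\beta_k$ and $\Phi_k$ are Lipschitz and homogeneous.

With probability at least $1-Ce^{-cs}$, the successive epochs then end with the types of the ideal cycle, and together they last at least $e^{cs^2}$ iterations. The last type is 0, and the range of $\Phi_0$ consists of multiples of $z^\circ$. The final state $z'$ therefore satisfies
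$$|z'-s'z^\circ|\le C\psi(s)\,s',\qquad \Big|\log\frac{s'}{\gamma s}\Big|\le C(\eta+\psi(s))\tag{17}$$
for some $s'$. The first bound does not involve $\eta$, so errors in the shape of the path do not accumulate. The coordinate $z_1$ changes only in the last move of the cycle.

For a large constant $s_\star$ and $j\in\{0,1\}$, define
$$\mathsf A_j=\{z:|z-s_\star\gamma^{j/2}z^\circ|<1\},\qquad \mathsf B_j=\Big\{x>0:\operatorname{dist}\Big(\log_\gamma\frac{x}{v_1s_\star},\,\mathbb Z+\frac j2\Big)<\frac14\Big\}.$$
Start in $\mathsf A_j$, and repeat (17) while $s\le c_4R$. If $s_\star$ is large and $c_4$ is small, then $s'\ge\sqrt\gamma\,s$ in every cycle. The relative errors in (17) consequently sum to at most $C(s_\star^{-1/4}+c_4^{1/2})$, and the failure probabilities sum to at most $Ce^{-cs_\star}$.

Choose $s_\star$ and $c_4$ so that the first sum is small enough to keep $z_1$ in $\mathsf B_j$, and the second is at most $1/4$. The last cycle starts with $s\ge cR$, so it lasts at least $e^{cR^2}$ iterations. ∎

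We also need a weaker statement for a typical initialization. It holds at every level and does not require regularity.

**Lemma 7.** *For a chain initialized from the Euler dynamics, the following holds with probability at least $1-Ce^{-c\sqrt{\log R}}$. At every iteration in $[R^{1/4},R]$, all increments of $z$ lie in $[c\sqrt{\log R},\,C\log R]$.*

*Proof.* Let $K=\epsilon\sqrt{\log R}$ and $n_0=\lceil e^{K^2}\rceil$, for a small constant $\epsilon$. Outside an event of probability $Ce^{-K}$, all innovations generated up to iteration $n_0$ have absolute value at most $2K$. By (10), we may also assume that none of these iterations lowers the endpoint by more than $1/n_0$. Then $|z|\le2TK$, and at most $CK$ of these iterations raise the endpoint by one or more.

While $z_T\le\max_{k<T}(z_k+Kr_k)$, Lemma 3 gives such a rise with conditional probability at least $ce^{-(K+C)^2/2}$. In $n_0$ trials there would be more than $CK$ rises, except with probability $Ce^{-K}$. So, outside these events, there is a first iteration, no later than $n_0$, at which $z_T>z_k+Kr_k$ for all $k<T$. At that time,
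$$h>0,\qquad K<\beta(z)\le CK,\qquad |z|\le2T\beta(z).$$

From then on, apply Lemma 5 to successive epochs, up to and including the first with $\beta\ge\log R$. By induction and Lemma 1, their initial states form an $\eta_0$-orbit with $cK\le\beta\le C\log R$. The failure probabilities sum to at most $Ce^{-cK}$.

By Lemma 1, a move of type 0 occurs within $J$ epochs, where $J$ does not depend on $\epsilon$. Each of these epochs lasts at most $e^{CK^2}$ iterations, so for small $\epsilon$ this move precedes iteration $R^{1/4}$. After it, every increment has been created by the orbit and lies in $[cK,C\log R]$. The final epoch lasts more than $R$ iterations, which completes the proof. ∎

### A.5 Results on the score estimator

By (5) and (6),
$$\widehat I_l=\frac\kappa\sigma\sum_e\omega_eW(e),\qquad (I-b+1)\,\omega_e\in\mathbb Z,$$
where the sum runs over the segments generated in computing $\widehat I_l$. Put $\Omega_l=\sum_e|\omega_e|$. A chain can adopt a segment only when that segment is generated, and can never recover it once it has been dropped.

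Let $\mathcal H$ be generated by $L$, all the indices, and the innovations of all segments at the levels that use them. Almost surely, two trajectories at one level coincide exactly when they hold the same segments. The meeting times and the $\omega_e$ are therefore $\mathcal H$-measurable.

**Lemma 8.** *Given $\mathcal H$, the variable $\widehat S(\theta)$ is Gaussian, with variance at least $c\sum_{l=l_0}^L\Delta_l^3\Omega_l$. Moreover,*
$$\Omega_{l_0}\ge\max\{T,\ \tau^{l_0}-I-T-1\}.$$

*Proof.* Consider the components of the segments orthogonal to $a_l$ and $a_l'$, or to $a_{l_0}$ alone at the lowest level. By (P2), they are independent of $\mathcal H$. This gives the Gaussian law.

The conditional variance of $W(e)$ is $\Delta_l$ times the squared distance from the vector of ones to the span of these directions. At level $l_0$ it is positive, because $a_{l_0}$ is not constant. For $l>l_0$, put $x=\kappa\Delta_l$. Counted from the end, the entries of any residual vector have the form
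$$d_j=1-A(1-x)^j-B(1-2x)^{\lfloor j/2\rfloor}.$$
For all $A$ and $B$,
$$d_2-(1-2x)d_0+x(d_1-d_0)=2x.$$
The distance is thus at least $c\Delta_l$. Since $\omega_e^2\ge c|\omega_e|$ and $\mathcal P_l\le1$, the variance bound follows.

At level $l_0$, consider the sets $\{i\ge1:X(i)\text{ holds }e\}$ and $\{i\ge1:\bar X(i-1)\text{ holds }e\}$. Each is empty or is an interval starting when $e$ was generated, so they are nested. All contributions to $\omega_e$ from the second sum in (6) therefore have the same sign. Every $i$ with $I<i<\tau^{l_0}$ contributes absolute mass at least one, while the first sum has total mass $T$. Finally, $\sum_e\omega_e=T$. ∎

*Proof of Theorem 2.* The law of the initial state $z$ does not depend on $\theta$. With probability at least $c$, one chain starts in $\mathsf A_0$ and the other in $\mathsf A_1$. Under any Markovian coupling, Lemma 6 and a union bound show that both then remain in their respective sets $\mathsf B_j$ for $e^{cR^2}$ iterations, with conditional probability at least $1/2$. They cannot meet during this time, which proves the first bound.

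On $\{\tau^{l_0}>e^{cR^2}\}$, Lemma 8 shows that $\widehat S(\theta)$ is conditionally Gaussian with variance at least $ce^{cR^2}$. The second bound follows after reducing $c$. ∎

It remains to show that the estimator is unlikely to take any prescribed large value. The difficulty is that the two levels in $\widehat I_l$ might cancel.

**Lemma 9.** *There is $a\in(0,1/2)$ such that, for large $R$ and all $|x|\ge R^{3/4}$,*
$$\mathbb P\big(|\widehat S(\theta)-x|\le R^a\big)\le Ce^{-c\sqrt{\log R}}+\mathbb P\big(L>\tfrac14\log\log R\big).$$

*Proof.* Let $n=\lfloor R^{1/2}\rfloor$. We need only consider levels $l\le\frac14\log\log R$, for which $\Delta_l\ge(\log R)^{-1/4}$. We claim that, for some $c_5>0$,
$$\mathbb P\big(\bar\tau^l>n,\ \Omega_l<R^{c_5}\big)\le Ce^{-c\sqrt{\log R}}.\tag{18}$$
For $l=l_0$ this follows from Lemma 8.

For $l>l_0$, consider the four trajectories that are compared at iteration $n$. By (P1), we may assume that all four satisfy the conclusion of Lemma 7. Also by (P1), the joint law of the segments and the indices of any one chain is that of a CPF which sees only its own innovations. Hence, for each segment held by that chain at iteration $n$, the component orthogonal to its innovation direction is standard Gaussian.

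Suppose that a segment is held at both levels, and project it onto the plane spanned by $a_l$ and $a_l'$. Its component along $a_l$ is at least $c\sqrt{\log R}$. By (8), its distance from one of the two lines $\mathbb Ra_l$ and $\mathbb Ra_l'$ is at least
$$c\Delta_l\sqrt{\log R}\ge c(\log R)^{1/4}.$$
By the preceding paragraph, this has probability at most $Ce^{-c\sqrt{\log R}}$.

We may therefore assume that no segment is held at both levels. If $\bar\tau^l>n$, some segment $e$ is then held by exactly one of the four chains. Since $n>I$, (6) and (P3) give $\omega_e=d\pm D$. Here $d$ is known at iteration $n$, and $D$ is the remaining time for which that chain holds $e$.

Write $D=D_1+D_2$, where $D_1$ is the time until the next move of that chain. By the Markov property, $D_1$ is conditionally geometric and independent of $D_2$. All increments of the chain are at least $c\sqrt{\log R}$. A move thus requires either a fresh innovation of at least $\frac c2\sqrt{\log R}$, or a fall of the endpoint by more than one. By (10), its probability is at most $R^{-c}$, for a possibly smaller $c$. Every value of $\omega_e$ therefore has conditional probability at most $R^{-c}$, and (18) follows for small $c_5$.

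Now work on $\{L\le\frac14\log\log R\}$. If $\Omega_l\ge R^{c_5}$ for some $l\le L$, Lemma 8 gives a conditional standard deviation of at least $R^{c_5/3}$. With $a=c_5/6$, this case contributes at most $CR^{-a}$.

By (18), the only remaining case is that $\bar\tau^l\le n$ for all $l\le L$. Then $|\widehat I_l|\le Cn\max_e|W(e)|$, where the maximum is over the segments of the first $n$ iterations. The expectation of $|\widehat S|$ on this event is at most $Cn(\log R)^2$. By Markov's inequality, the probability that this case occurs with $|\widehat S|\ge R^{3/4}/2$ is at most $CR^{-1/5}$. ∎

### A.6 Results on the stochastic gradient recursions

*Proof of Theorem 3.* Put $Z_m=\log\log\max(|\theta_m|,3)$. Both recursions can be written as
$$\theta_m=\varepsilon_m'\big(\widehat S(\theta_{m-1})-x_m\big),$$
where $\varepsilon_m'$ is $\varepsilon_m$ or $\varepsilon_m/2$, and $x_m$ is a function of $\theta_{m-1}$ and $\zeta_m$.

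Fix a large $U$. Suppose that $Z_{m-1}\ge U+m-1$, and write $R=|\theta_{m-1}|$. Assumption 3 gives $\varepsilon_m'\ge R^{-a/2}$. It also gives $|x_m|\ge R^{3/4}$ unless $|\zeta_m|\ge cR$. By Theorem 2 and Lemma 9, conditionally on the past,
$$\mathbb P\big(Z_m\ge e^{Z_{m-1}}\big)\ge p_0,\qquad \mathbb P\big(Z_m<Z_{m-1}-C_0\big)\le f(Z_{m-1}),\tag{19}$$
where $p_0>0$ is a constant, $C_0=\log(2/a)$ and $f(u)=Ce^{-u}+\mathbb P(L>u/4)$. We call the first event a *leap* and the second a *fall*.

Start at time $m_0\in\{0,1\}$ with $Z_{m_0}\ge2U+1$. Stop at the first fall, or at the first $m$ with $Z_m<U+m$. The probability of stopping with a fall is at most $\sum_{m\ge0}f(U+m)$. This tends to zero as $U\to\infty$, because $\mathbb E[L]<\infty$.

By (19), on an enlarged probability space there are independent Bernoulli$(p_0)$ variables $B_m$ such that, up to the stopping time, $B_m=1$ implies a leap. For large $U$, every such step that is not a fall satisfies
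$$Z_m-Z_{m-1}\ge-C_0+(C_0+2)B_m/p_0.$$
The right side has mean 2. So, in the absence of falls, $Z_m-m$ dominates a random walk with bounded increments and positive drift, started at $2U$. The probability that this walk ever goes below $U$ tends to zero. Thus the process is never stopped with probability tending to one as $U\to\infty$.

On that event, almost surely, the leaps have lower density at least $p_0$, and the gaps between them are eventually $O(\log m)$. Between leaps $Z$ loses only $O(\log m)$, while $Z_m\ge m$. If $Z$ and $Z'$ are its values just after two consecutive late leaps, then $Z'\ge e^{Z/2}$, and hence $Z'/4\ge e^{Z/4}$. The iterates therefore explode. Taking $m_0=0$ proves part 2.

By Lemma 8, $\theta_1$ is conditionally Gaussian with variance at least $c\varepsilon_1^2$, whatever the value of $\theta_0$. For fixed $U$, the probability that $Z_1\ge2U+1$ is thus bounded below uniformly in $\theta_0$. Taking $m_0=1$ proves part 1, with a lower bound that does not depend on $\theta_0$.

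Finally, for a constant learning rate, $(\theta_m)$ is a time-homogeneous Markov chain and explosion is a shift-invariant event. Its conditional probability given $\theta_{0:m}$ is then bounded below by a positive constant, for all $m$. By Lévy's zero–one law, explosion has probability one. ∎
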